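\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand\norm[1]{\left\| #1\right\|}
\newcommand\inner[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{example}{\sc Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Invariant Zeros and Admissible Growth]{Invariant Zeros and Admissible Growth for the Controllability of Impulsive Semilinear Evolution Equations with Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guevara and Leiva showed that a parabolic control system remains approximately controllable after adding impulses, a bounded memory, and a nonlinearity bounded in terms of the delayed state. We ask how fast the last two terms may also grow in finitely many linear outputs of the \emph{undelayed} state. The generator is self-adjoint with compact resolvent, the control operator is bounded, and the linear part is approximately controllable.

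If the linear system has no invariant zero, every growth is admissible. If it has one, a linear term destroys controllability. In that case, unless every complex number is a zero (which cannot happen for one output), the admissible growth functions $g$ are exactly those with $\liminf_{\xi\to\infty}g(\xi)/\xi=0$. The independence hypothesis of Guevara and Leiva turns out to be necessary and sufficient for arbitrary growth in every finite set of Fourier modes. For the planar heat equation, with the mean over an interior region away from the control as output, a square admits every growth and a disc does not admit linear growth. An example shows that the criterion fails for infinitely many outputs.
\end{abstract}

\maketitle

\section{Introduction}

A model of a controlled process always leaves out some effects, so it is natural to ask which additional terms a controllable system can absorb. Guevara and Leiva \cite{GL} conjectured that, under suitable conditions, impulses, delays and memory are harmless. They proved this when the memory is bounded and the nonlinearity is bounded by a function of the state at time $t-r$. No growth in the present state is allowed. In many reaction-diffusion models, however, the reaction is driven by a few present quantities, such as the population of a region or the temperature at a point. Here we study how much growth in such quantities can be added to their theorem.

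Let $\Z$ and $\U$ be real Hilbert spaces, and consider
\begin{equation}\label{eq:class}
\left\{
\begin{array}{ll}
z'=-Az+Bu+\displaystyle\int_0^tM(t,s,z_s)\,ds+F(t,z_t,u(t)), & 0<t\le\tau,\\[2mm]
z(s)=\Phi(s), & -r\le s\le0,\\[1mm]
z(t_k^+)=z(t_k)+I_k(z(t_k),u(t_k)), & k=1,\dots,p,
\end{array}\right.
\end{equation}
where $r>0$, $0<t_1<\dots<t_p<\tau$, $z_t(s)=z(t+s)$ and $B\in L(\U,\Z)$. As in \cite{GL}, $A$ is self-adjoint, with eigenvalues $0<\lambda_1<\lambda_2<\dots\to\infty$ of finite multiplicities $\gamma_j$ and an orthonormal basis of eigenvectors $\{\phi_{j,k}\}$. We write $T(t)=e^{-tA}$. For $\alpha\in\R$, the space $\Z^\alpha$ has norm $\norm{z}_\alpha=\norm{A^\alpha z}$ and dual $\Z^{-\alpha}$. We fix $0\le\beta<1$, so that
\begin{equation}\label{eq:smooth}
\norm{T(t)z}_\beta\le t^{-\beta}\norm{z}.
\end{equation}
Controls, histories and solutions are piecewise continuous and left continuous, the last two with values in $\Z^\beta$. The maps $F$ and $M$ take values in $\Z$, and the maps $I_k:\Z^\beta\times\U\to\Z^\beta$ are arbitrary. A mild solution satisfies
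\begin{gather*}
z(t)=T(t)\Phi(0)+\int_0^tT(t-s)\big(Bu(s)+h(s)\big)ds+\sum_{t_k<t}T(t-t_k)I_k(z(t_k),u(t_k)),\\
h(t)=F(t,z_t,u(t))+\int_0^tM(t,s,z_s)\,ds .
\end{gather*}
We allow blow-up, and assume only the following.

\medskip\noindent
(E) For all $\Phi$ and $u$ there is a mild solution which extends every other one. Either it is defined on $[-r,\tau]$, or it is defined and unbounded in $\Z^\beta$ on some interval $[-r,t^*)$.

\medskip\noindent
For instance, under the bound \eqref{eq:bound} below, the usual contraction argument gives (E) if $F$ and $M$ are Lipschitz in the history on bounded sets and measurable along trajectories.

The outputs are given by a surjective operator $C\in L(\Z^\beta,\R^m)$. A \emph{growth function} is a nondecreasing map $[0,\infty)\to[1,\infty)$. We suppose that, for two growth functions $\rho$ and $g$,
\begin{equation}\label{eq:bound}
\norm{F(t,\Phi,u)}+\norm{M(t,s,\Phi)}\le\rho\big(\norm{\Phi(-r)}_\beta\big)\;g\big(|C\Phi(0)|\big).
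\end{equation}
The bounds of \cite{GL} correspond to constant $g$.

System \eqref{eq:class} is {\bf approximately controllable} if, for every $\Phi$, $z_1\in\Z^\beta$ and $\epsilon>0$, some control produces a solution on all of $[-r,\tau]$ with $\norm{z(\tau)-z_1}_\beta<\epsilon$. We call $g$ {\bf admissible} for $(A,B,C)$ if every system \eqref{eq:class} satisfying (E) and \eqref{eq:bound}, with any $\tau$, $r$ and $\rho$, is approximately controllable.

We distinguish two hypotheses on $B$.

\medskip\noindent
(H0) For each fixed $j$, the vectors $B^*\phi_{j,1},\dots,B^*\phi_{j,\gamma_j}$ are linearly independent.

\noindent
(H1) The whole family $\{B^*\phi_{j,k}\}_{j,k}$ is linearly independent.

\medskip\noindent
Condition (H0) is equivalent to approximate controllability of the linear part \cite{Fa}, so no $g$ is admissible without it. Condition (H1) is assumed in \cite{GL}, although the proof there uses only (H0).

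Finally, $\mu\in\CC$ is an {\bf invariant zero} if there are $a\in\CC^m$ and $\varphi\neq0$ in the complexification of $\Z$ such that
\begin{equation}\label{eq:zero}
(\mu+A)\varphi=C^*a,\qquad B^*\varphi=0 .
\end{equation}
Here $C^*:\R^m\to\Z^{-\beta}$ is injective. The first equation is read in $\Z^{-1}$ and forces $\varphi\in\Z^{1-\beta}$. Let $\Sigma$ be the set of invariant zeros. Our main results are the following.

\begin{teo}\label{teo:main}
Assume {\rm(H0)}.
\begin{enumerate}[\rm(a)]
\item If $\Sigma=\emptyset$, every growth function is admissible.
\item If $\Sigma\neq\emptyset$, there is a linear map $Q:\R^m\to\Z$ such that $z'=-Az+Bu+QCz$ is not approximately controllable in any time. Hence every admissible $g$ satisfies
\begin{equation}\label{eq:sub}
\liminf_{\xi\to\infty}\frac{g(\xi)}{\xi}=0 .
\end{equation}
\item If $\Sigma\ne\CC$, every growth function satisfying \eqref{eq:sub} is admissible. If $m=1$, then $\Sigma\neq\CC$.
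\end{enumerate}
\end{teo}

For one output the answer is therefore complete: either all growth functions are admissible, or exactly those satisfying \eqref{eq:sub}. The theorem also identifies the full strength of (H1).

\begin{teo}\label{teo:H1}
Hypothesis {\rm(H1)} holds if and only if every growth function is admissible for every $C$ which consists of finitely many Fourier coefficients $\inner{z,\phi_{j,k}}$.
\end{teo}

Let us compare this with earlier work. For the heat equation with a pointwise nonlinearity, approximate controllability holds in the globally Lipschitz case \cite{FPZ} and can fail at growth $|z|\log^q|z|$, $q>2$ \cite{FZ}. Linear nonlocal terms were treated in \cite{FLZ} under an analyticity assumption. This was later replaced by the Fattorini--Hautus test \cite{ELT,Ol}, which can fail for simple kernels. These results concern one linear autonomous perturbation at a time. For nonlinear nonlocal terms, see the local result \cite{HL} and the survey \cite{CCEM}. We know of no earlier global criterion that allows arbitrary growth in the outputs, nor of the threshold \eqref{eq:sub} in this setting.

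In finite dimensions it is classical that controllability under all \emph{linear} output injections is equivalent to the absence of zeros. This is strong controllability \cite[Chapter 8]{TSH}, and the proof of (b) is the classical argument. The new content of Theorem \ref{teo:main} lies in (a) and (c).

As in \cite{GL}, we compare \eqref{eq:class} with the linear system on short intervals, a method due to Bashirov and his collaborators \cite{BG}. Bounded linear trajectories are used for a related purpose, in finite dimensions, in \cite{HP}. Our difficulty is that fast controls make the state very large. In case (a) we show that the outputs can nevertheless be prescribed together with the final state. Approximate tracking without a final condition is studied in \cite{BZ}, where combining tracking with null control is posed as an open problem. In case (c) the outputs may be forced to be large, and we concentrate them into short bursts.

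\section{Linear System Characterization}\label{sec:lineal}

In this section we study $w'=-Aw+Bu$ on an interval $[0,\delta]$. For a continuous control $u$, put
\[
w_u(t)=\int_0^tT(t-s)Bu(s)\,ds .
\]
Let $\RR_\delta$ be the closure of the subspace of all pairs $(Cw_u,w_u(\delta))$ in $\mathcal C([0,\delta];\R^m)\times\Z^\beta$, with the maximum of the two norms.

Operators are extended complex linearly, and pairings bilinearly. We write
\[
R(s)=(s+A)^{-1},\qquad H(s)=B^*R(s)C^* .
\]
These functions are meromorphic in $\CC$. By \eqref{eq:zero},
\begin{equation}\label{eq:H}
\text{for } s\notin\{-\lambda_j\},\qquad s\notin\Sigma\iff H(s)\text{ is injective}.
\end{equation}

\begin{lemma}\label{lem:fat}
Under {\rm(H0)}, the states $w_u(\delta)$ are dense in $\Z^\beta$.
\end{lemma}

\begin{proof}
This is the argument of \cite{Fa}. If $\varphi\in\Z^{-\beta}$ annihilates these states, then $B^*T(t)\varphi=0$ on $(0,\delta)$, and by analyticity for all $t>0$. If $\varphi\ne0$, letting $t\to\infty$ shows that its lowest nonzero spectral component lies in $\ker B^*$. This contradicts (H0).
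\end{proof}

A function on a half-plane is of \emph{bounded type} if it is a quotient of two bounded holomorphic functions. We use Krein's theorem \cite{Kr}: \emph{an entire function which is of bounded type in both half-planes bounded by a line is of exponential type.} Let $\N$ be the field of functions $f$, meromorphic in $\CC$, such that $f(\zeta^2)$ is of bounded type in $\re\zeta>0$.

\begin{lemma}\label{lem:krein}
\begin{enumerate}[\rm(i)]
\item If $x\in\Z^{-1}$ and $x'\in\Z$, then $\inner{R(\cdot)x,x'}\in\N$.
\item An entire function $f\in\N$ satisfies $|f(s)|\le ce^{c\sqrt{|s|}}$ for some $c$. If it is bounded in a sector of positive opening, it is constant. In particular, $e^{-\delta s}\notin\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function equals $f(s)=\sum_jc_j/(s+\lambda_j)$, with real $c_j$ and $\sum|c_j|/\lambda_j<\infty$. Splitting the sum, we may assume $c_j\ge0$. Then $\zeta f(\zeta^2)=\sum_jc_j/(\zeta+\lambda_j/\zeta)$ has nonnegative real part for $\re\zeta>0$, and so does $\zeta$. A holomorphic function $b$ with $\re b\ge0$ is the quotient of the bounded functions $b/(1+b)$ and $1/(1+b)$. Hence $f\in\N$.

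(ii) Krein's theorem applies to the even function $f(\zeta^2)$ and gives the estimate. The complement of the given sector has opening less than $2\pi$, and $f$ has order at most $1/2$. So $f$ is bounded there too, by the Phragm\'en--Lindel\"of principle, and is therefore constant.
\end{proof}

\begin{teo}\label{teo:track}
If $\Sigma=\emptyset$, then for every $\delta>0$
\[
\RR_\delta=\big\{(y,x):\ y(0)=0,\ y(\delta)=Cx\big\}.
\]
\end{teo}

\begin{proof}
The right-hand side is a closed subspace containing $\RR_\delta$. Every continuous linear functional on it has the form
\[
\ell(y,x)=\inner{\varphi_0,x}+\int_{(0,\delta)}y(\delta-\sigma)\cdot d\nu(\sigma),
\]
with $\varphi_0\in\Z^{-\beta}$ and a finite $\R^m$-valued measure $\nu$ on the \emph{open} interval. Indeed, an atom acting on $y(0)$ has no effect, and one acting on $y(\delta)$ can be included in $\varphi_0$. Suppose that $\ell$ vanishes on $\RR_\delta$. By the Hahn--Banach theorem it suffices to show that $\varphi_0=0$ and $\nu=0$.

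\emph{Step 1: the Laplace transform.} Extend $\nu$ by zero and put
\[
\varphi(\sigma)=T(\sigma)\varphi_0+\int_{(0,\sigma)}T(\sigma-\theta)C^*d\nu(\theta),\qquad\sigma>0 .
\]
This function is bounded in $\Z^{-\beta}$. It belongs to $L^1(0,\infty;\Z)$, by \eqref{eq:smooth} and $\lambda_1>0$. Fubini's theorem gives
\[
0=\ell(Cw_u,w_u(\delta))=\int_0^\delta\inner{u(\delta-\sigma),B^*\varphi(\sigma)}\,d\sigma ,
\]
so $B^*\varphi=0$ almost everywhere on $(0,\delta)$. For $\sigma>\delta$ we have $\varphi(\sigma)=T(\sigma-\delta)\varphi_1$, where $\varphi_1=\varphi(\delta)\in\Z^{-\beta}$.

Put $b_i(s)=B^*R(s)\varphi_i$ for $i=0,1$, and $\widehat\nu(s)=\int e^{-s\sigma}d\nu(\sigma)$. Computing the Laplace transform of $B^*\varphi$ in two ways, we get
\begin{equation}\label{eq:lap}
b_0(s)+H(s)\widehat\nu(s)=e^{-\delta s}b_1(s).
\end{equation}
This holds for $\re s>0$, and hence as an identity of meromorphic functions.

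\emph{Step 2: separation of the two endpoints.} The $m\times m$ matrix $H(0)^*H(s)$ has entries in $\N$, by Lemma \ref{lem:krein}. It is invertible at $s=0$, by \eqref{eq:H}, so it is invertible over the field $\N$. Define
\[
n_i=\big(H(0)^*H\big)^{-1}H(0)^*b_i\in\N^m .
\]
Applying $H(0)^*$ to \eqref{eq:lap} and substituting back, we obtain
\begin{equation}\label{eq:sep}
\widehat\nu=e^{-\delta s}n_1-n_0,\qquad b_0-Hn_0=e^{-\delta s}(b_1-Hn_1).
\end{equation}
For $v\in\U$, both functions $\inner{b_i-Hn_i,v}$ lie in $\N$. Since $e^{-\delta s}\notin\N$, both vanish identically. Thus the meromorphic $\Z$-valued functions $\psi_i(s)=R(s)(\varphi_i-C^*n_i(s))$ satisfy
\begin{equation}\label{eq:psi}
(s+A)\psi_i(s)+C^*n_i(s)=\varphi_i,\qquad B^*\psi_i(s)=0 .
\end{equation}

\emph{Step 3: absence of poles.} Suppose that the pair $(\psi_i,-n_i)$ has a pole of order $q\geq1$ at $\mu$. Multiply \eqref{eq:psi} by $(s-\mu)^q$ and let $s\to\mu$. The leading Laurent coefficient is then a nonzero solution of \eqref{eq:zero}. Its first component is nonzero, because $C^*$ is injective. This contradicts $\Sigma=\emptyset$. Hence $\psi_i$ and $n_i$ are entire, and $|n_i(s)|\le ce^{c\sqrt{|s|}}$.

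By \eqref{eq:sep}, $n_0$ is bounded for $|\arg s|\le\pi/4$. It tends to $0$ as $s\to+\infty$, because $\nu$ has no atom at $0$. Lemma \ref{lem:krein} gives $n_0=0$. Then $R(s)\varphi_0=\psi_0(s)$ is entire, and its residues show that $\varphi_0=0$.

Finally, $n_1(s)=\int e^{(\delta-\sigma)s}d\nu(\sigma)$ is bounded for $\re s\le0$ and tends to $0$ as $s\to-\infty$. So $n_1=0$, and $\nu=0$.
\end{proof}

In the presence of zeros we prove a weaker statement: rapid oscillations can be added to the output with almost no change in the final state. The use of Gevrey inputs comes from motion planning \cite{LMR}. The frequencies are chosen in the manner of P\'olya peaks.

\begin{teo}\label{teo:osc}
If $\Sigma\ne\CC$, there is a sequence $\omega_n\to\infty$ such that, for every $\delta>0$ and every $\chi\in\mathcal C([0,\delta];\R^m)$ with $\chi(0)=\chi(\delta)=0$,
\[
\lim_{n\to\infty}\dist\big((\chi(t)\cos\omega_nt,\,0),\ \RR_\delta\big)=0 .
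\]
\end{teo}

\begin{proof}
\emph{Step 1: reduction to a scalar transfer function.} The set $\Sigma$ is closed. Indeed, solutions of \eqref{eq:zero} with $\norm\varphi+|a|=1$ and $\mu$ bounded are bounded in $\Z^{1-\beta}\times\CC^m$, hence relatively compact in $\Z\times\CC^m$. By \eqref{eq:H}, there is therefore $\mu\notin\{-\lambda_j\}$ such that $H(\mu)$ is injective.

Choose $v_1,\dots,v_m\in\U$ so that the functionals $a\mapsto\inner{H(\mu)a,v_i}$ are independent. Let $V:\R^m\to\U$ have columns $v_i$, and put
\[
G(s)=CR(s)BV,\qquad d(s)=\det G(s).
\]
Then $d(\mu)\neq0$. In the sector $S=\{|\arg s|\le5\pi/6\}$ we have $\norm{A^\beta R(s)}\le c(1+|s|)^{\beta-1}$. After scaling $V$, we may assume that $|d|\le1$ in $S$.

The matrix $G$ is the Laplace transform of $CT(\cdot)BV\in L^1(0,\infty)$. Hence its adjugate $\adj G$ is the transform of a finite matrix measure $\kappa$ on $[0,\infty)$; for $m=1$, $\kappa$ is the Dirac mass. If $v:\R\to\CC^m$ is smooth and supported in $(0,\delta)$, the control $u=V(\kappa*v)$ is continuous and gives $w_u=K*v$. Here $K\in L^1(0,\infty;L(\R^m,\Z^\beta))$ has Laplace transform
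\begin{equation}\label{eq:K}
\widehat K(s)=R(s)BV\adj G(s),\qquad\text{so that}\quad C\widehat K(s)=d(s)I .
\end{equation}
Since $\widehat K(s)=O(|s|^{\beta-1})$ in $S$, we have $K(t)=\frac1{2\pi i}\int_{\partial S}e^{st}\widehat K(s)\,ds$. Thus $K$ is real analytic on $(0,\infty)$.

\emph{Step 2: the frequencies.} We construct $\omega_n\to\infty$ such that the functions $f_n(\eta)=d(i\omega_n+i\eta)/d(i\omega_n)$ satisfy, for all real $\eta$,
\begin{equation}\label{eq:freq}
|d(i\omega_n)|\ge e^{-\omega_n^{2/3}},\qquad|f_n(\eta)|\le e^{|\eta|^{2/3}},\qquad f_n(\eta)\to1 .
\end{equation}

The function $d(\zeta^{5/3})$ is bounded, holomorphic and not identically zero in $\re\zeta>0$. By the Phragm\'en--Lindel\"of principle, it cannot decay faster than every exponential along the ray $\arg\zeta=3\pi/10$. Since $\frac53\cdot\frac23>1$, for each $0<\epsilon\le1/4$ there is $\xi\ge1/\epsilon$ with
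\[
|d(i\xi)|\ge e^{-\epsilon^2\xi^{2/3}}.
\]
Let $\omega$ maximize $|d(i\omega)|e^{-\epsilon|\omega-\xi|^{2/3}}$ over $\R$. Comparing with the value at $\xi$ and using $|d|\le1$, we find $|\omega-\xi|\le\epsilon^{3/2}\xi$. Hence $\omega\ge\xi/2$ and
\begin{equation}\label{eq:low}
|d(i\omega)|\ge e^{-\epsilon^2\xi^{2/3}}\ge e^{-\epsilon(\omega/2)^{2/3}} .
\end{equation}

Put $f(\eta)=d(i\omega+i\eta)/d(i\omega)$. Maximality and the subadditivity of $x^{2/3}$ give $|f(\eta)|\le e^{\epsilon|\eta|^{2/3}}$ for real $\eta$. For complex $|\eta|\le\omega/2$ we have $i\omega+i\eta\in S$. So the same bound holds on the circle $|\eta|=\omega/2$, by \eqref{eq:low}.

Now apply the maximum principle to $f(\eta)\exp(-2\epsilon(\mp i\eta)^{2/3})$ on the upper and lower half-discs. There $\re(\mp i\eta)^{2/3}\ge\frac12|\eta|^{2/3}$, and we obtain
\[
|f(\eta)|\le e^{2\epsilon|\eta|^{2/3}},\qquad|\eta|\le\omega/2 .
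\]
Let $\epsilon\to0$ along a sequence. The resulting functions $f_n$ form a normal family. Each limit is entire, is bounded by $1$, and equals $1$ at the origin, so it is identically $1$. This proves \eqref{eq:freq}.

\emph{Step 3: the controls.} By uniform approximation, we may assume that $\chi$ is of Gevrey order $4/3$ with compact support in $(0,\delta)$. The Fourier transform $\widetilde\chi$ of such a function, also when it is vector valued, is $O(e^{-c|\eta|^{3/4}})$ for some $c>0$.

Take $v(t)=\chi(t)e^{i\omega_nt}/d(i\omega_n)$ in Step 1. By \eqref{eq:K},
\[
Cw_u(t)-\chi(t)e^{i\omega_nt}=\frac{e^{i\omega_nt}}{2\pi}\int_\R\big(f_n(\eta)-1\big)\widetilde\chi(\eta)e^{i\eta t}\,d\eta .
\]
This tends to zero uniformly, by \eqref{eq:freq} and dominated convergence. Since $K$ is analytic, the $\Z^\beta$-valued function $K(\delta-t)\chi(t)$ is also of Gevrey order $4/3$ with compact support. Therefore
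\[
\norm{w_u(\delta)}_\beta=\frac1{|d(i\omega_n)|}\norm{\int_0^\delta K(\delta-t)\chi(t)e^{i\omega_nt}dt}_\beta=O\big(e^{\omega_n^{2/3}-c\omega_n^{3/4}}\big)\to0 .
\]
Taking real parts finishes the proof.
\end{proof}

We now combine the two theorems into one estimate. For bounded measurable $f$ on $[0,\delta]$, define the seminorm
\[
[f]=\sup_{0\le t\le\delta}\Big|\int_0^t(t-s)^{-\beta}f(s)\,ds\Big| .
\]
It is monotone on nonnegative functions. Also $[1]=\delta^{1-\beta}/(1-\beta)$, and $[1_E]\le|E|^{1-\beta}/(1-\beta)$ for measurable $E$. Moreover $[f(s)\cos\omega s]\to0$ as $\omega\to\infty$, because the Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$.

\begin{lemma}\label{lem:key}
Assume {\rm(H0)}. Suppose either that $\Sigma=\emptyset$, or that $\Sigma\ne\CC$ and $g$ satisfies \eqref{eq:sub}. Put $\Lambda=(g(3)+1)/(1-\beta)$. For all $\delta,\epsilon>0$ and $x_0,x_1\in\Z^\beta$, there is a continuous control $u$ such that $w=T(\cdot)x_0+w_u$ satisfies
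\begin{equation}\label{eq:key}
\norm{w(\delta)-x_1}_\beta<\epsilon,\qquad\big[g(|Cw|+1)\big]\le\Lambda\delta^{1-\beta}.
\end{equation}
\end{lemma}

The essential point is that $\Lambda$ does not depend on $x_0$, $x_1$, $\delta$ or $\epsilon$.

\begin{proof}
We may assume $\epsilon\le1$. Let $\mathcal A=(CT(\cdot)x_0,T(\delta)x_0)+\RR_\delta$. It suffices to find a continuous $y$ with
\begin{equation}\label{eq:y}
\dist\big((y,x_1),\mathcal A\big)<\epsilon,\qquad\big[g(|y|+2)\big]\le(g(3)+1)\,[1].
\end{equation}

Suppose first that $\Sigma=\emptyset$, and put $Y=\max(|Cx_0|,|Cx_1|)$. Take $y$ with $y(0)=Cx_0$, $y(\delta)=Cx_1$ and $|y|\le Y$, vanishing outside a set $E$ of small measure. By Theorem \ref{teo:track}, $(y,x_1)\in\mathcal A$. Since $g(|y|+2)\le g(2)+g(Y+2)1_E$, we get \eqref{eq:y} when $|E|$ is small.

Now consider the second case. By Lemma \ref{lem:fat} there is a continuous $y_0$ with $\dist((y_0,x_1),\mathcal A)<\epsilon/2$. Put $Y=1+\max|y_0|$. By \eqref{eq:sub}, there is a real number $N\ge2$ with
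\[
g(YN+2)\le N/8 .
\]
We shall multiply $y_0$ by a factor which is mostly close to $0$ or to $N$. The factor is built by repeatedly increasing an $L^2$ norm, as in convex integration \cite{DS}. Set $P_0=1$ and
\[
q_j=\sin(\pi t/\delta)\,P_j\,(1-P_j/N),\qquad P_{j+1}=P_j+q_j\cos\omega_{n_j}t .
\]
By induction, $0\le q_j\le\min(P_j,N-P_j)$ and $0\le P_j\le N$. By Theorem \ref{teo:osc} with $\chi=q_jy_0$, and by the Riemann--Lebesgue lemma, we can choose $n_j$ so large that
\begin{gather*}
\dist\big(((P_{j+1}-P_j)y_0,0),\RR_\delta\big)\le2^{-j-2}\epsilon,\qquad[P_{j+1}-P_j]\le2^{-j-1}[1],\\
\int_0^\delta P_{j+1}^2\ge\int_0^\delta P_j^2+\frac12\int_0^\delta q_j^2-2^{-j}.
\end{gather*}
The first two conditions give $\dist((P_jy_0,x_1),\mathcal A)<\epsilon$ and $[P_j]\le2[1]$ for every $j$. The third, together with $P_j\le N$, gives $\int q_j^2\to0$. On the set $E_j=\{1/Y<P_j<N/2\}$ we have $q_j\ge\sin(\pi t/\delta)/(2Y)$. Hence $|E_j|\to0$.

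Considering separately the sets $\{P_j\le1/Y\}$, $\{P_j\ge N/2\}$ and $E_j$, we find
\[
g(|P_jy_0|+2)\le g(3)+\tfrac14P_j+\tfrac N8\,1_{E_j}.
\]
The seminorm of the right-hand side is at most $(g(3)+\frac12)[1]+\frac N8[1_{E_j}]$. So $y=P_jy_0$ satisfies \eqref{eq:y} for large $j$.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semilineal}

We now prove the main results. Since solutions may blow up, the control must act throughout $[0,\tau]$, and we apply Lemma \ref{lem:key} on many consecutive short intervals.

\begin{proof}[Proof of Theorem \ref{teo:main}]
\emph{Admissibility in {\rm(a)} and {\rm(c)}.} Fix $\Phi$, $z_1$ and $\epsilon$. Divide $[0,\tau]$ into finitely many intervals $[t',t'']$ of length at most $r$, with every $t_k$ among the endpoints. Suppose that the control has been chosen on $[0,t']$ and that $z$ exists on $[-r,t']$. It suffices to extend the control to $(t',t'']$ so that $z$ exists up to $t''$ and $\norm{z(t'')-z_1}_\beta<2\epsilon$.

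Put
\begin{gather*}
\rho_0=\rho\Big(\sup_{[-r,t']}\norm z_\beta\Big),\qquad\Gamma(t)=\int_0^tg(|Cz(s)|)\,ds,\\
\Gamma_0=\Gamma(t')+\Lambda(t''-t').
\end{gather*}
For $s\le t''$ we have $s-r\le t'$. Hence, whatever control is used after $t'$, \eqref{eq:bound} gives
\begin{equation}\label{eq:h}
\norm{h(t)}\le\rho_0\big(g(|Cz(t)|)+\Gamma(t)\big)
\end{equation}
for $t\le t''$, as long as the solution exists. Choose $\delta=(t''-t')/n$, with $n$ so large that
\[
\eta:=\rho_0\Big(\Lambda+\frac{\Gamma_0}{1-\beta}\Big)\delta^{1-\beta}<\min\big(\epsilon,\norm C^{-1}\big),
\]
and let $s_i=t'+i\delta$. We arrange inductively that $z$ exists up to $s_i$ and
\begin{equation}\label{eq:ind}
\Gamma(s_i)\le\Gamma(t')+i\Lambda\delta .
\end{equation}
This holds for $i=0$.

Suppose that it holds for some $i<n$. The state $x_0=z(s_i^+)$, including any impulse at $s_i$, is already determined. On $(s_i,s_{i+1}]$ use the translate of the control of Lemma \ref{lem:key}, with this $x_0$ and with $x_1=z_1$. Let $w$ be the corresponding linear trajectory. Then
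\[
z(t)-w(t)=\int_{s_i}^tT(t-s)h(s)\,ds .
\]
Let $t\in(s_i,s_{i+1}]$ be such that $z$ exists and $|Cz-Cw|\le1$ on $(s_i,t]$. By \eqref{eq:key},
\[
\Gamma(t)-\Gamma(s_i)\le\delta^\beta\big[g(|Cw|+1)\big]\le\Lambda\delta ,
\]
so $\Gamma(t)\le\Gamma_0$. By \eqref{eq:smooth}, \eqref{eq:h} and \eqref{eq:key},
\[
\norm{z(t)-w(t)}_\beta\le\rho_0\int_{s_i}^t(t-s)^{-\beta}\big(g(|Cw(s)|+1)+\Gamma_0\big)ds\le\eta .
\]
In particular, $|Cz(t)-Cw(t)|\le\norm C\eta<1$.

Since $z-w$ is continuous and starts from $0$, these bounds hold on the whole part of $(s_i,s_{i+1}]$ where $z$ exists. So $z$ is bounded there, and by (E) it exists up to $s_{i+1}$. We have obtained \eqref{eq:ind} for $i+1$, and also $\norm{z(s_{i+1})-z_1}_\beta<2\epsilon$. The case $i+1=n$ is the required statement.

\emph{The case $m=1$.} If $\Sigma=\CC$, then $H\equiv0$ by \eqref{eq:H}. Taking residues, we see that $B^*$ annihilates every spectral component of the vector $C^*1$. By (H0) this vector is zero, a contradiction.

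\emph{Proof of {\rm(b)}.} This part does not use (H0). Let $(\mu,\varphi,a)$ solve \eqref{eq:zero}. If the real and imaginary parts of $\varphi$ are independent, then $x\mapsto\inner{x,\varphi}$ maps the real space $\Z$ onto $\CC$. Otherwise we may rescale so that $\varphi$ is real, and replace $\mu$ and $a$ by their real parts. In both cases there is a real linear map $Q:\R^m\to\Z$ with $\inner{Qy,\varphi}=a\cdot y$ for all $y\in\R^m$.

A solution of $z'=-Az+Bu+QCz$ satisfies this equation in $\Z^{\beta-1}$, and $\varphi\in\Z^{1-\beta}$. Therefore
\[
\frac d{dt}\inner{z,\varphi}=\inner{z,\mu\varphi-C^*a}+a\cdot Cz=\mu\inner{z,\varphi}.
\]
Every state reachable from $0$ thus satisfies $\inner{z,\varphi}=0$. These states are not dense, even in $\Z$.

If \eqref{eq:sub} fails, then $g(\xi)\ge c\xi$ for some $c>0$ and all $\xi\ge0$. The system with $F=QC\Phi(0)$, $M=0$ and $I_k=0$ then satisfies (E) and \eqref{eq:bound}, with a constant $\rho$. So $g$ is not admissible.
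\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:H1}]
Let $C$ consist of finitely many Fourier coefficients. The first equation in \eqref{eq:zero} shows that $\varphi$ is a finite combination of the $\phi_{j,k}$. Under (H1), the second equation gives $\varphi=0$. So $\Sigma=\emptyset$, and Theorem \ref{teo:main}(a) applies.

If (H1) fails, some nonzero finite combination $\varphi$ satisfies $B^*\varphi=0$. Let $C$ consist of the coefficients which occur in $\varphi$. Then $A\varphi$ is in the range of $C^*$, so $0\in\Sigma$. By the proof of (b), $g(\xi)=1+\xi$ is not admissible.
\end{proof}

\section{Examples from Reaction-Diffusion Models}\label{sec:ex}

Let $\Omega\subset\R^n$ be a smooth bounded connected open set, and let $\OO\subset\Omega$ be open and nonempty. Take $\Z=\U=L^2(\Omega)$, $A=-\Delta$ with Dirichlet conditions, and $Bu=1_\OO u$. Solutions of $(\mu-\Delta)\varphi=0$ are real analytic. In particular, (H1) holds.

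\begin{example}[Point values]
Let $n\le3$, $n/4<\beta<1$ and $Cz=(z(x_1),\dots,z(x_m))$, with distinct $x_i\in\Omega$.
\begin{enumerate}[\rm(i)]
\item If $n=2$ or $n=3$, every growth function is admissible.
\item If $\Omega=(0,1)$, $m=1$ and $\OO\subset(0,x_1)$, then $g$ is admissible if and only if \eqref{eq:sub} holds.
\end{enumerate}
\end{example}

\begin{proof}
The operator $C$ is bounded on $\Z^\beta$ by the Sobolev embedding. In (i), a solution $\varphi\in L^2(\Omega)$ of \eqref{eq:zero} is analytic on the connected set $\Omega\setminus\{x_1,\dots,x_m\}$ and vanishes on $\OO$. So $\Sigma=\emptyset$. In (ii), a Dirichlet eigenfunction of $(x_1,1)$, extended by zero, solves \eqref{eq:zero}.
\end{proof}

For instance, in dimensions two and three the equation $\partial_tz=\Delta z+e^{z(t,x_1)}+1_\OO u$ is approximately controllable from every state in $\Z^\beta$, in every time.

A bounded open set $D\subset\R^2$ has the \emph{Pompeiu property} if no nonzero continuous function on $\R^2$ has zero integral over every image of $D$ under a rigid motion. By \cite{BST}, $D$ lacks this property if and only if the Fourier transform $\widetilde{1_D}$ vanishes identically on a conic
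\[
X_\mu=\{\zeta\in\CC^2:\ \mu+\zeta_1^2+\zeta_2^2=0\}
\]
with $\mu\ne0$. The translation of this condition into an elliptic equation, used below, is classical \cite{Wi}.

\begin{example}[Means over a region]
Let $n=2$. Let $D$ be open and nonempty, with $\overline D\subset\Omega$, and suppose that $\Omega\setminus\overline D$ is connected and contains $\OO$. Put $Cz=\int_Dz\,dx$.
\begin{enumerate}[\rm(i)]
\item If $D$ has the Pompeiu property, for instance if it is a square, every growth function is admissible.
\item Otherwise, for instance if $D$ is a disc, $g$ is admissible if and only if \eqref{eq:sub} holds.
\item If $D$ is a disc, there are $b\in\mathcal C_c^\infty(D)$ and $\gamma>0$ such that
\[
\partial_tz=\Delta z+1_\OO u+b(x)\int_0^te^{-\gamma(t-s)}\int_Dz(s,x')\,dx'\,ds
\]
is not approximately controllable in any time.
\end{enumerate}
\end{example}

\begin{proof}
Let $(\mu,\varphi,a)$ solve \eqref{eq:zero}. Then $a\ne0$ by (H0), and $\varphi$ is supported in $\overline D$ by analyticity. Hence $(\mu+\zeta_1^2+\zeta_2^2)\widetilde\varphi=a\widetilde{1_D}$. So $\widetilde{1_D}$ vanishes on $X_\mu$, and $\mu\ne0$ because $\widetilde{1_D}(0)>0$.

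Conversely, suppose that $\widetilde{1_D}$ vanishes on $X_\mu$, with $\mu\neq0$. Then $\widetilde{1_D}/(\mu+\zeta_1^2+\zeta_2^2)$ is entire. By Malgrange's theorem \cite[Theorem 7.3.2]{Ho}, this implies that $(\mu-\Delta)\varphi=1_D$ has a compactly supported solution. The solution lies in $H^2(\R^2)$ and is analytic on $\R^2\setminus\overline D$. That set is connected, since each of its components meets $\Omega\setminus\overline D$. So $\varphi$ is supported in $\overline D$, and $\mu\in\Sigma$. The alternative (i)--(ii) now follows from Theorem \ref{teo:main}.

For a square with sides parallel to the axes, $\widetilde{1_D}$ is a product $f_1(\zeta_1)f_2(\zeta_2)$ of nonzero entire functions. Such a product has only countably many zeros on any $X_\mu$. So $\Sigma=\emptyset$.

For the disc $D=\{|x|<l\}$, let $\sigma_1\ne\sigma_2$ be positive numbers with $J_0'(\sigma_il)=0$, where $J_0$ is the Bessel function. The functions
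\[
\varphi_i(x)=\sigma_i^{-2}\Big(\frac{J_0(\sigma_i|x|)}{J_0(\sigma_il)}-1\Big)1_D(x)
\]
are independent, belong to $D(A)$, and satisfy $(\mu_i+A)\varphi_i=1_D$ with $\mu_i=-\sigma_i^2$. So $\Sigma\neq\emptyset$.

For (iii), take $\gamma=-\mu_2$ and choose $b$ with $\inner{b,\varphi_i}=\mu_i-\mu_2$ for $i=1,2$. Put $v(t)=\int_0^te^{\mu_2(t-s)}Cz(s)\,ds$. Then
\[
\frac d{dt}\big(\inner{z,\varphi_i}+v\big)=\mu_i\big(\inner{z,\varphi_i}+v\big),\qquad i=1,2 .
\]
If $z(0)=0$, both quantities vanish identically. So $\inner{z(t),\varphi_1-\varphi_2}=0$ for every control and every $t$.
\end{proof}

Convex domains other than discs which lack the Pompeiu property have recently been reported \cite{Guo}. Our last example shows that Theorem \ref{teo:main}(a) needs the number of outputs to be finite.

\begin{example}[Infinitely many outputs]
Let $n=2$ and $\Omega\setminus\overline\OO\neq\emptyset$. There is a compact operator $C:L^2(\Omega)\to H^1(0,1)$ with the following two properties. First, \eqref{eq:zero} has no solution with $\varphi\neq0$ and $a\in H^1(0,1)^*$. Second, a linear term with $\norm{F(t,\Phi)}\le c\norm{C\Phi(0)}$ destroys approximate controllability on $[0,1]$.
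\end{example}

\begin{proof}
Fix a closed disc $D_0\subset\Omega\setminus\overline\OO$. Choose $\alpha>0$ and smooth $\theta_1,\theta_2$ such that $\theta(t,x)=\theta_1(x_1-\alpha t)\theta_2(x_2)$ has norm $1$ and support in $D_0$ for $0\le t\le1$. Define
\[
(Cz)(t)=\inner{z,(\partial_t+\Delta)\theta(t)},\qquad F(t,\Phi)=-\big(C\Phi(0)\big)(t)\,\theta(t).
\]
The operator $C$ has a smooth kernel, so it is compact. For every control, the solution of $\partial_tz=\Delta z+1_\OO u+F$ keeps $\inner{z(t),\theta(t)}$ constant. So approximate controllability fails.

Now let $(\mu,\varphi,a)$ satisfy the equations in \eqref{eq:zero}, and regard $a$ as a distribution supported in $[0,1]$. By analyticity, $\varphi$ is supported in $D_0$. Hence the Fourier transform of $C^*a$ vanishes on $X_\mu$. On this conic it equals
\[
(\mu-i\alpha\zeta_1)\,\widetilde a(\alpha\zeta_1)\,\widetilde\theta_1(\zeta_1)\,\widetilde\theta_2(\zeta_2).
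\]
If $a\ne0$, this product has only countably many zeros there. So $a=0$, and $\varphi=0$ by (H0).
\end{proof}

\section{Final Remarks}\label{final}

The conjecture in \cite{GL} is that controllability survives impulses, delays and memory under suitable conditions. For finitely many outputs, Theorem \ref{teo:main} shows that no condition on the growth is needed precisely when the linear system has no invariant zero. Hypothesis (H1) guarantees this for Fourier modes. For other outputs it does not, and the disc shows that a linear, exponentially fading memory can then destroy controllability.

One case is not decided here. If $\Sigma=\CC$, which requires $m\ge2$, we have proved that \eqref{eq:sub} is necessary but not that it is sufficient. The outputs can then no longer be made to oscillate independently, and the proof of Theorem \ref{teo:osc} does not apply. We have also not treated the endpoint $\beta=1$, and our arguments give no estimate of the size of the controls.

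\end{document}
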